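# The Interval Score, Student's Intervals, and the Stein Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interval score combines the width of an interval estimate with the distance by which it misses its target, using weights that make it a proper scoring rule. Gneiting and Raftery proposed it as a loss function that avoids paradoxes when confidence intervals have prescribed upper and lower exceedance probabilities. We ask whether it avoids Stein's paradox when the scores of several intervals are added.

Call an interval central if each of its exceedance probabilities is at most $\alpha/2$ at every parameter value. We consider independent normal linear models with unknown variances, and show that every finite family of Student's intervals is admissible among families of central intervals. There is no restriction on the dimension or on the number of models. The result extends to the proper scoring rules for quantiles that are generated by continuous, strictly increasing functions of at most exponential growth. For $p$ independent normal means with known variance, in contrast, the classical intervals are admissible among central intervals if and only if $p\le2$. For $p\ge3$ they are dominated by intervals that contain them.

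The weight that the interval score gives to width cannot be lowered. For $m$ models with equal degrees of freedom we find the critical weight at which admissibility is lost, and show that it increases to the proper weight as $m\to\infty$.

*Key words and phrases.* Admissibility; Blyth's method; Confidence bound; Interval score; Proper scoring rule; Stein's paradox; Student's $t$-interval.

## 1 Introduction

A confidence interval ought to be short, and it ought to reach its target. It has proved difficult to express both aims in one loss function. Casella, Hwang and Robert (1993) studied an example of J. O. Berger in which a linear combination of width and coverage prefers a degenerate rule to Student's interval, and Kabaila (2013) suggested a modification of that loss. Gneiting and Raftery (2004, Section 8.2) proposed to fix the upper and lower exceedance probabilities and to compare intervals by the *interval score*, which goes back to Dunsmore (1968) and Winkler (1972). In negative orientation and up to a constant factor, this is the case $\beta=\alpha/2$ of

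$$L_\beta([l,u];\mu)=\beta\,(u-l)+\operatorname{dist}(\mu,[l,u]). \tag{1}$$

They argued that the propriety of the score protects their approach from paradoxes.

In practice, scores are summed over many intervals, and summation has a paradox of its own. The usual estimator of three or more normal means is inadmissible under total squared error (Stein 1956). The effect persists when the variance is unknown (James and Stein 1961), under general loss functions (Brown 1966), and for confidence spheres (Joshi 1967). For scale parameters it can arise in dimension two (Berger 1980). Known exceptions include problems with finite sample spaces (Gutmann 1982). Does the proposal of Gneiting and Raftery escape the Stein effect?

We call an interval estimator $[L,U]$ of $\mu$ *central* at level $1-\alpha$ if

$$\Pr(U<\mu)\le\alpha/2\quad\text{and}\quad\Pr(L>\mu)\le\alpha/2$$

at every parameter value. A family of central intervals is *admissible* if no other such family has a total risk that is nowhere larger and somewhere smaller. Each competing interval may use all of the data. Our answer has three parts.

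1. *With unknown variances there is no Stein effect.* Any finite family of Student's intervals from independent normal linear models is admissible under the interval score (Corollary 4.2).
2. *The proper weight is the smallest with this property.* If $0<\beta<\alpha/2$, Student's intervals from sufficiently many models with equal degrees of freedom are inadmissible under $L_\beta$. Theorem 4.3 gives the critical weight for each number of models.
3. *With known variance the Stein effect is present.* The classical intervals for $p$ independent normal means are admissible under the interval score if and only if $p\le2$ (Theorem 5.1).

Informally, a competitor that respects both tail constraints can gain only by being conservative. With known variance, widening an interval has a second order cost, which shrinkage can repay in dimension three. With unknown variance, Student's interval is already wider than the score would like, and widening has a first order cost.

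The closest earlier result belongs to the theory of similar tests. If the exceedance probabilities must *equal* $\alpha/2$ everywhere, that theory makes Student's interval optimal at each parameter value (Lehmann and Romano 2005, Chapters 4 and 5). The argument does not cover conservative procedures. Indeed, at levels below $1/2$ the one-sided $t$-test is not uniformly most powerful (Lehmann and Stein 1948). Under criteria based on coverage and size, Kabaila, Giri and Leeb (2010) proved admissibility for one regression coefficient within a restricted class, and Leeb and Kabaila (2017) proved it for the usual confidence set for one or two coefficients. We know of no earlier admissibility theorem for Student's intervals that allows both conservative competitors and a total loss over arbitrarily many targets.

Section 2 fixes notation and reduces the problem to one-sided tests. Section 3 constructs priors under which Student's test is optimal among all tests of its level. Section 4 proves admissibility and finds the critical weight, and Section 5 treats known variance.

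## 2 Confidence bounds and scoring rules for quantiles

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and let $\phi_v$ be the $\mathcal N(0,v)$ density. For real $n>0$, let $\chi_n$ be a chi variable with $n$ degrees of freedom, independent of $Z$. For $c>0$, the function

$$T(c,n)=\Pr(Z>c\chi_n)$$

is continuous and strictly decreasing in $n$. The letter $C$ denotes constants that may change from line to line.

We observe $m$ independent experiments. Experiment $i$ consists of independent statistics

$$X_i\sim\mathcal N(\theta_i,\sigma_i^2I_{p_i}),\qquad S_i\sim\sigma_i\chi_{\nu_i},$$

where $p_i,\nu_i\ge1$, and $\theta_i\in\mathbb R^{p_i}$ and $\sigma_i>0$ are unknown. This is the canonical form of a normal linear model, with residual sum of squares $S_i^2$. We put $p=p_1+\cdots+p_m$.

There are finitely many *targets* $\mu_j=\langle e_j,\theta_{i(j)}\rangle$, where the $e_j$ are arbitrary unit vectors. An *upper bound* $U_j$ is a real-valued measurable function of all the data. It is *valid* at level $\gamma_j\in(0,1/2)$ if

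$$\Pr(U_j<\mu_j)\le\gamma_j. \tag{2}$$

Student's bound is

$$U_j^0=\langle e_j,X_{i(j)}\rangle+c_jS_{i(j)},\qquad\text{where}\quad T(c_j,\nu_{i(j)})=\gamma_j.$$

Lower bounds for $\mu_j$ are treated as upper bounds for $-\mu_j$.

We assess the $j$th bound by the loss

$$\ell_j(u,\mu)=\beta_j\,(g_j(u)-g_j(\mu))+(g_j(\mu)-g_j(u))_+. \tag{3}$$

Here $\beta_j\in(0,1)$, and $g_j$ is continuous and strictly increasing, with $|g_j(t)|\le Ce^{B|t|}$ for some $B>0$. Up to sign and a function of $\mu$, this is the proper scoring rule for the $(1-\beta_j)$-quantile in Theorem 5.1 of Gneiting and Raftery (2004). The loss (1) is the sum of two such terms with $g(t)=t$, evaluated at $(u,\mu)$ and at $(-l,-\mu)$.

As in Ehm, Gneiting, Jordan and Krüger (2016), we write (3) as a mixture over thresholds,

$$\ell_j(u,\mu)=\int\Big(\beta_j\mathbf 1\{\mu<t\le u\}+(1-\beta_j)\mathbf 1\{u<t\le\mu\}\Big)\,\mathrm dg_j(t).$$

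Hence the loss is nonnegative, and

$$\ell_j(u,\mu)-\ell_j(u^0,\mu)=\int\big(\mathbf 1\{u^0<t\}-\mathbf 1\{u<t\}\big)\big(\beta_j-\mathbf 1\{\mu\ge t\}\big)\,\mathrm dg_j(t). \tag{4}$$

The indicator $\mathbf 1\{U_j<t\}$ is a test of the hypothesis $\mu_j=t$, and (2) bounds its level.

## 3 Student's test as a constrained Bayes procedure

In this section $X\sim\mathcal N(\mu,\sigma^2)$ and $S\sim\sigma\chi_\nu$ are independent, $\beta\in(0,1)$, and $T(c,\nu)=\gamma<1/2$. With respect to a suitable multiple $\lambda$ of the measure $s^{\nu-1}\,\mathrm dx\,\mathrm ds$, the pair $(X,S)$ has density

$$f_{\mu,\sigma}(x,s)=\phi_{\sigma^2}(x-\mu)\,\sigma^{-\nu}e^{-s^2/(2\sigma^2)}.$$

A *test* is a measurable function $\psi(x,s)$ with values in $[0,1]$. Student's test is $\psi_t^0=\mathbf 1\{x+cs<t\}$, and $E_{t,\sigma}\psi_t^0=\gamma$ for all $\sigma$.

Fix $t\in\mathbb R$ and $v\ge2(1+c^2)$. Given $\sigma\in(0,1)$, we assign to $\mu$ the prior $\mathcal N(0,v-\sigma^2)$, so that the marginal law of $X$ is free of $\sigma$. Priors that absorb a change of variance in this way are familiar from Lehmann and Stein (1948) and Kiefer and Schwartz (1965). In view of (4), the excess Bayes risk of $\psi$ at the threshold $t$ is $\int(\psi_t^0-\psi)A_\sigma\,\mathrm d\lambda$, where

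$$A_\sigma(x,s)=\int(\beta-\mathbf 1\{\mu\ge t\})\,f_{\mu,\sigma}(x,s)\,\phi_{v-\sigma^2}(\mu)\,\mathrm d\mu. \tag{5}$$

Put

$$r=r(x,s)=\left(\frac{(x-t)^2+s^2}{1+c^2}\right)^{1/2},\qquad F_\sigma(x,s)=A_\sigma(t-cr,r).$$

The level sets of $r$ are semicircles centered at $(t,0)$. On each of them, $F_\sigma$ is the value of $A_\sigma$ at the boundary of Student's rejection region.

**Lemma 3.1** *For every test $\psi$,*

$$\int(\psi_t^0-\psi)A_\sigma\,\mathrm d\lambda=\int|\psi_t^0-\psi|\,|A_\sigma-F_\sigma|\,\mathrm d\lambda+\int(\psi_t^0-\psi)F_\sigma\,\mathrm d\lambda. \tag{6}$$

*Furthermore, with $C$ depending only on $c$ and $\nu$,*

$$\int|F_\sigma|\,\mathrm d\lambda\le C\sigma e^{-t^2/(4v)}. \tag{7}$$

*Proof.* Along a semicircle, $f_{\mu,\sigma}$ is a constant multiple of $\exp((x-t)(\mu-t)/\sigma^2)$. For each $\mu\ne t$ the integrand in (5) therefore decreases strictly with $x$, and so does $A_\sigma$. On the same semicircle, $\psi_t^0=1$ exactly when $x<t-cr$. Thus $(\psi_t^0-\psi)(A_\sigma-F_\sigma)\ge0$, which gives (6) once (7) is known.

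Since $(t-cr)^2\ge t^2/2-c^2r^2$, $v\ge2(1+c^2)$ and $\sigma<1$,

$$|F_\sigma|\le\phi_v(t-cr)\,\sigma^{-\nu}e^{-r^2/(2\sigma^2)}\le e^{-t^2/(4v)}\sigma^{-\nu}e^{-r^2/(4\sigma^2)}.$$

The image of $\lambda$ under $r$ is a multiple of $r^\nu\,\mathrm dr$, and (7) follows. ■

This is the classical conditioning argument. For similar tests the last term in (6) vanishes, but for conservative tests it may be negative. We now find a weight on $\sigma$ that makes its average nonnegative.

Let $\varepsilon\in(0,1)$, $a=(\nu+\varepsilon)/2$ and $b>0$. Define

$$q_0(\tau)=\tau^{a-1}\mathbf 1\{\tau>1\},\qquad q(\tau)=E\,q_0(\tau-b^2/Z^2),\qquad \pi(\sigma)=2\sigma^{\nu-3}q(\sigma^{-2}). \tag{8}$$

The function $\pi$ depends on $\nu$, $\varepsilon$ and $b$ only.

**Lemma 3.2** *Suppose that $\beta>T(c,\nu+\varepsilon)$. For every sufficiently small $b$,*

$$0<\pi(\sigma)\le4\sigma^{-1-\varepsilon}\qquad\text{for }\ 0<\sigma<1, \tag{9}$$

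*and there is a $v_0$ with the following property. If $v\ge v_0$, $|t|\le bv/c$, and $E_{t,\sigma}\psi\le\gamma$ whenever $\sigma^2\le1+c^2$, then*

$$\int_0^1\!\int(\psi_t^0-\psi)F_\sigma\,\mathrm d\lambda\;\pi(\sigma)\,\mathrm d\sigma\ge0. \tag{10}$$

*Proof.* The function $q$ is positive on $(1,\infty)$ and zero elsewhere. It satisfies $q\le M_b\,q_0$, where

$$M_b=\sup_{0<y\le b^2}E\big[(1-y/Z^2)^{a-1}\mathbf 1\{Z^2>y\}\big].$$

As $y\to0$, the contribution of $\{Z^2>2y\}$ tends to 1 by bounded convergence, and that of $\{y<Z^2\le2y\}$ is $O(y^{1/2})$ because $a>0$. Hence $M_b\to1$ as $b\to0$, which proves (9).

For a measure or density $\Lambda$, write $\hat\Lambda(r)=\int e^{-\omega r^2/2}\Lambda(\mathrm d\omega)$. Let $\mathcal C$ be the cone of the transforms, finite for $r>0$, of nonnegative measures on $[1,\infty)$. Put $F=\int_0^1F_\sigma\,\pi(\sigma)\,\mathrm d\sigma$, which is a function of $r$ and is $\lambda$-integrable by (7) and (9).

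It suffices to show that $F\in\mathcal C$. Indeed, for $\omega\ge1$ the function $e^{-\omega r^2/2}$ is a positive multiple of $f_{t,\sigma}$ with $\sigma^2=(1+c^2)/\omega$. Its integral against $\psi_t^0-\psi$ is therefore nonnegative, and (10) follows from Fubini's theorem.

Substituting $\tau=\sigma^{-2}$ and $\mu=t+\sigma u$, we obtain

$$F=\beta\,\phi_v(t-cr)\,\hat q(r)-\int_1^\infty\!\!\int_0^\infty\phi_{v-\sigma^2}(t+\sigma u)\,e^{-\tau r^2/2}\phi(u+cr\sqrt\tau)\,\mathrm du\;q(\tau)\,\mathrm d\tau. \tag{11}$$

We treat both terms with the Laplace transform of the Lévy distribution,

$$E\exp\big(-y^2r^2/(2Z^2)\big)=e^{-yr},\qquad y,r\ge0. \tag{12}$$

*The first term.* By (12), $\hat q(r)=e^{-br}\hat q_0(r)$. Put $b'=b-ct/v$, which lies in $[0,2b]$. Then

$$\phi_v(t-cr)\,\hat q(r)=\phi_v(t)\,e^{-b'r-c^2r^2/(2v)}\hat q_0(r)=\phi_v(t)\,\hat Q_1(r),$$

where $Q_1(\omega)=E\,q_0(\omega-c^2/v-b'^2/Z^2)$ vanishes for $\omega\le1$. If $0<\zeta<\min(1,c^2)$, then

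$$Q_1(\omega)\ge(1-\zeta)^a\,\Pr\big(c^2/v+4b^2/Z^2\le\zeta\big)\,\omega^{a-1}\mathbf 1\{\omega>1+c^2\}. \tag{13}$$

*The second term.* Put $\rho_v=(v/(v-1))^{1/2}$. For $\sigma<1$ and $u\ge0$,

$$\phi_{v-\sigma^2}(t+\sigma u)\le\rho_v\,\phi_v(t+\sigma u)\le\rho_v\,\phi_v(t)\,e^{bu/c}. \tag{14}$$

By (12), the function

$$r\mapsto e^{-r^2/2}\phi(u+cr)=\phi(u)\,e^{-cur}e^{-(1+c^2)r^2/2}$$

is the transform of a measure $H_u$ of mass $\phi(u)$ on $[1+c^2,\infty)$. In particular, $r\mapsto\hat H_u(r\sqrt\tau)$ belongs to $\mathcal C$ for $\tau>1$. Inserting the upper bound (14) into the double integral in (11) therefore adds a member of $\mathcal C$ to that integral. The result is $\rho_v\phi_v(t)\hat Q_2(r)$, where

$$Q_2(\omega)=\int q(\omega/y)\,y^{-1}H(\mathrm dy),\qquad H=\int_0^\infty e^{bu/c}H_u\,\mathrm du.$$

From $q\le M_bq_0$ we get

$$Q_2(\omega)\le M_b\Big(\int y^{-a}H(\mathrm dy)\Big)\,\omega^{a-1}\mathbf 1\{\omega>1+c^2\}. \tag{15}$$

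Since $y^{-a}=E\exp(-(y-1)\chi_{2a}^2/2)$,

$$\int y^{-a}H(\mathrm dy)=E\int_0^\infty e^{bu/c}\phi(u+c\chi_{2a})\,\mathrm du,$$

which tends to $T(c,\nu+\varepsilon)<\beta$ as $b\to0$.

Now take $\zeta$ small, then $b$ small, and then $v_0$ large. By (13) and (15), $\beta Q_1\ge\rho_vQ_2$ everywhere. Thus $\phi_v(t)(\beta\hat Q_1-\rho_v\hat Q_2)$ belongs to $\mathcal C$. The function $F$ exceeds it by a member of $\mathcal C$, so $F\in\mathcal C$. ■

The range of $t$ in Lemma 3.2 is essential. The prior standard deviation of $\mu$ is about $v^{1/2}$, whereas Student's test is exactly optimal for thresholds up to a multiple of $v$. The remaining thresholds carry exponentially little weight.

## 4 Admissibility when the variances are unknown

### 4.1 Absence of a Stein effect

We return to the setting of Section 2 and use the limiting Bayes method of Blyth (1951). The theorem allows a known upper bound on the variances.

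**Theorem 4.1** *Let $\sigma_0\in(0,\infty]$, and suppose that the losses (3) satisfy*

$$\beta_j>T(c_j,\nu_{i(j)}+1/m)\qquad\text{for all } j. \tag{16}$$

*Suppose that, for all $\theta_1,\ldots,\theta_m$ and all $\sigma_1,\ldots,\sigma_m\in(0,\sigma_0)$, the bounds $U_j$ satisfy (2) and*

$$\sum_jE\,\ell_j(U_j,\mu_j)\le\sum_jE\,\ell_j(U_j^0,\mu_j). \tag{17}$$

*Then $U_j=U_j^0$ almost everywhere, for every $j$.*

*Proof.* Choose $\varepsilon\in(0,1/m)$ such that $\beta_j>T(c_j,\nu_{i(j)}+\varepsilon)$ for all $j$. Choose $b$ so small that Lemma 3.2 applies to every $j$. Let $\pi_i$ be the weight (8) with $\nu=\nu_i$, and put $\delta=\min_jb/c_j$.

Multiplying the data and the parameters by a large constant multiplies $\sigma_0$ by that constant and divides the growth rate $B$ by it. We may therefore assume that

$$\sigma_0^2>1+\max_jc_j^2,\qquad 32B^2<(1-m\varepsilon)\,\delta^2. \tag{18}$$

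Let $v$ be large and put $\eta=e^{-\delta^2v/8}$. Constants below do not depend on $v$ or $t$.

*The prior.* Let $\Gamma_i$ be the finite measure

$$(2\pi v)^{p_i/2}\;\mathcal N\big(0,(v-\sigma_i^2)I_{p_i}\big)(\mathrm d\theta_i)\;\mathbf 1\{\eta<\sigma_i<1\}\,\pi_i(\sigma_i)\,\mathrm d\sigma_i,$$

and let $\Gamma$ be the product of the $\Gamma_i$. By (9), $\Gamma_i$ has mass at most $Cv^{p_i/2}\eta^{-\varepsilon}$. The risks of Student's bounds are $\Gamma$-integrable, because the $g_j$ grow at most exponentially. By (17), so are the risks of the $U_j$. Hence the quantities

$$D_j=\int\big(E\,\ell_j(U_j,\mu_j)-E\,\ell_j(U_j^0,\mu_j)\big)\,\mathrm d\Gamma$$

are finite, and $\sum_jD_j\le0$.

*Reduction to Section 3.* Fix $j$ and put $i=i(j)$, $X=\langle e_j,X_i\rangle$ and $S=S_i$. Let $Y$ consist of the coordinates of $X_i$ orthogonal to $e_j$ and of the data from the other experiments. Separate from $\Gamma$ the factor

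$$(2\pi v)^{1/2}\phi_{v-\sigma^2}(\mu)\,\mathrm d\mu\;\mathbf 1\{\eta<\sigma<1\}\,\pi_i(\sigma)\,\mathrm d\sigma$$

that governs $(\mu,\sigma)=(\mu_j,\sigma_i)$. Integrating the density of $Y$ over the remaining parameters gives a function $w_v(y)$ that is free of $(\mu,\sigma)$. It has a factor $e^{-x^2/(2v)}$ for each normal coordinate $x$ of $Y$. For each $k\ne i$, it has a further factor equal to the density of $S_k$ integrated against $\pi_k$ over $(\eta,1)$. Thus $w_v$ is positive and nondecreasing in $v$, and

$$W_v=\int w_v(y)\,\mathrm dy\le Cv^{(p-1)/2}\eta^{-(m-1)\varepsilon}.$$

Define the test

$$\psi_t(x,s)=W_v^{-1}\int\mathbf 1\{U_j(x,s,y)<t\}\,w_v(y)\,\mathrm dy.$$

To check its level, fix $\mu_j=t$ and $\sigma_i^2=\sigma^2\le1+c_j^2$. Draw the coordinates of $\theta_i$ orthogonal to $e_j$ independently from $\mathcal N(0,v-\sigma^2)$, and draw the parameters of the other experiments from the normalized $\Gamma_k$. Then $Y$ is independent of $(X,S)$ and has density $w_v/W_v$. Averaging (2) gives $E_{t,\sigma}\psi_t\le\gamma_j$, so Lemma 3.2 applies to $\psi_t$.

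By (4) and (6), $D_j=G_j+R_j$, where

$$G_j=(2\pi v)^{1/2}W_v\int\!\int_\eta^1\!\int|\psi_t^0-\psi_t|\,|A_\sigma-F_\sigma|\,\mathrm d\lambda\;\pi_i(\sigma)\,\mathrm d\sigma\,\mathrm dg_j(t),$$

$$R_j=(2\pi v)^{1/2}W_v\int\!\int_\eta^1\!\int(\psi_t^0-\psi_t)\,F_\sigma\,\mathrm d\lambda\;\pi_i(\sigma)\,\mathrm d\sigma\,\mathrm dg_j(t).$$

The second integral converges absolutely by (7).

*The remainder.* For every $t$,

$$\int_\eta^1\!\int(\psi_t^0-\psi_t)F_\sigma\,\mathrm d\lambda\;\pi_i(\sigma)\,\mathrm d\sigma\ge-C\eta^{1-\varepsilon}e^{-t^2/(8v)}.$$

If $|t|\le\delta v$, this follows from (10), since (7) and (9) bound the omitted integral over $(0,\eta)$. If $|t|>\delta v$, it follows directly from (7) and (9), since then $e^{-t^2/(4v)}\le\eta\,e^{-t^2/(8v)}$.

Integration by parts and the inequality $B|t|\le t^2/(16v)+4B^2v$ give

$$\int e^{-t^2/(8v)}\,\mathrm dg_j(t)\le Ce^{4B^2v}.$$

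Consequently

$$R_j\ge-Cv^{p/2}\,\eta^{1-m\varepsilon}\,e^{4B^2v}.$$

By (18), the right-hand side tends to zero as $v\to\infty$, whatever the value of $p$. Since $G_j\ge0$ and $\sum_jD_j\le0$, every $G_j$ tends to zero.

*Uniqueness.* Because $\psi_t^0$ takes only the values 0 and 1,

$$W_v\,|\psi_t^0-\psi_t|=\int\big|\mathbf 1\{U_j^0<t\}-\mathbf 1\{U_j<t\}\big|\,w_v(y)\,\mathrm dy.$$

By dominated convergence, $(2\pi v)^{1/2}A_\sigma$ tends to the function (5) with $\phi_{v-\sigma^2}$ replaced by 1. This limit is again strictly decreasing along the semicircles. Hence $(2\pi v)^{1/2}|A_\sigma-F_\sigma|$ has a positive limit off the line $x+c_js=t$.

Fatou's lemma, applied to $G_j$, now shows that for almost all data the two indicators agree for $\mathrm dg_j$-almost every $t$. As $g_j$ is strictly increasing, $U_j=U_j^0$ almost everywhere. ■

**Corollary 4.2** *In the model of Section 2, every finite family of Student's intervals, at any levels $1-\alpha_j\in(0,1)$, is admissible among central families at these levels. The loss may be any positively weighted sum of the interval scores.*

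*Proof.* Apply Theorem 4.1 to the upper and lower endpoints, with linear $g_j$ and $\beta_j=\gamma_j=\alpha_j/2$. Condition (16) holds because $\gamma_j=T(c_j,\nu_{i(j)})$ and $T$ is strictly decreasing in its second argument. ■

The same argument covers all losses (3) with $\beta_j=\gamma_j$. For instance, the exponentiated intervals for the targets $e^{\mu_j}$ are admissible under the interval score on that scale.

### 4.2 The critical weight on width

The fractional degree of freedom $1/m$ in (16) is sharp. Suppose that all $m$ experiments have $\nu$ degrees of freedom, that each contains at least one target, and that all intervals have level $1-\alpha$. Let $T(c,\nu)=\alpha/2$ and put

$$\beta^*_m=T(c,\nu+1/m).$$

The sequence $\beta^*_m$ increases strictly to $\alpha/2$. The improvement below uses a geometric mean of scale estimates, a device that DasGupta (1986) applied to gamma parameters.

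**Theorem 4.3** *In this setting, let $\beta\in(0,1)$, and let the loss be the sum of the losses $L_\beta$. Student's intervals are admissible among central families if $\beta>\beta^*_m$, and inadmissible if $\beta<\beta^*_m$. In particular, they are admissible for every $m$ if and only if $\beta\ge\alpha/2$.*

*Proof.* Admissibility follows from Theorem 4.1. Let $\beta<\beta^*_m$, and choose $\zeta\in(0,1)$ so small that $\varepsilon=\zeta+(1-\zeta)/m$ satisfies $\beta<T(c,\nu+\varepsilon)$. Let a bar denote the geometric mean over the experiments. In each experiment $i$, raise the upper endpoint of one interval by

$$\kappa\,S_i^{\zeta}\,\bar S^{\,1-\zeta},\qquad\kappa>0.$$

The new intervals contain the old ones, so they are central.

Put $V_i=S_i/\sigma_i$, $H=V_1^\zeta\bar V^{1-\zeta}$ and $\ell(y)=\beta y+(-y)_+$. The risk in experiment $i$ changes by

$$\kappa\bar\sigma\,(\sigma_i/\bar\sigma)^\zeta\,D(u_i),\qquad u_i=\kappa\,(\bar\sigma/\sigma_i)^{1-\zeta},$$

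where

$$D(u)=u^{-1}E\big[\ell(Z+cV_1+uH)-\ell(Z+cV_1)\big]\le EH.$$

Weighting the $\chi_\nu$ distribution by the power $\varepsilon$ of its argument yields $\chi_{\nu+\varepsilon}$. By dominated convergence,

$$\lim_{u\to0}D(u)=E\big[H(\beta-\mathbf 1\{Z+cV_1<0\})\big]=(\beta-T(c,\nu+\varepsilon))\,EH<0.$$

Hence there are $u_0,d_0>0$ such that $D\le-d_0$ on $(0,u_0]$.

Let $\kappa\le u_0$. Some experiment has $\sigma_i\ge\bar\sigma$, and it contributes at most $-d_0\kappa\bar\sigma$. An experiment with a positive contribution has $u_i>u_0$, and so contributes at most $\kappa\bar\sigma\,(\kappa/u_0)^{\zeta/(1-\zeta)}EH$. For small $\kappa$ the total is negative at every parameter value. The last assertion follows from $\beta^*_m\uparrow\alpha/2$. ■

Thus the weight $\alpha/2$, which is usually derived from propriety, can also be recovered from admissibility. We have not settled the boundary case $\beta=\beta^*_m$.

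### 4.3 The role of the assumptions

Corollary 4.2 fails without the tail constraints, even for one interval. The risk of $X\pm cS$ under $L_{\alpha/2}$ has derivative

$$2\sigma\,E\chi_\nu\,\big(\alpha/2-T(c,\nu+1)\big)$$

with respect to $c$. This is positive at Student's value, so a slightly shorter interval has uniformly smaller risk.

The corollary also fails if a lower bound $\sigma\ge\sigma_*>0$ is known. Let $z=\Phi^{-1}(1-\alpha/2)$. The risk of $X\pm y$ decreases strictly in $y$ on $[0,z\sigma]$. Conditioning on $S$ shows that the central interval $X\pm\max(cS,z\sigma_*)$ dominates Student's.

Finally, the proof uses the two tail constraints separately. It does not apply to competitors that constrain only their sum, such as the intervals of Pratt (1963) and Yu and Hoff (2018).

## 5 The Stein effect when the variance is known

Now let $X\sim\mathcal N(\theta,I_p)$, let the targets be the coordinates $\theta_1,\ldots,\theta_p$, and put $\gamma=\alpha/2$ and $z=\Phi^{-1}(1-\gamma)$. Without constraints, the critical dimension is the familiar one for location problems (Brown 1966; Brown and Fox 1974). The point of the next theorem is that the tail constraints no longer give any protection. The proof combines integration by parts, in the manner of Stein (1981), with a correction that moves each endpoint outward only.

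**Theorem 5.1** *Under the sum of the interval scores, the intervals $X_j\pm z$ are admissible among central families if and only if $p\le2$. If $p\ge3$, there are intervals that contain them and have strictly smaller total risk at every $\theta$.*

*Proof.* Suppose first that $p\ge3$. For $-1<u<1$ let

$$G_0(u)=\frac{\arccos(-u)}{4\sqrt{1-u^2}}-u,\qquad\text{so that}\qquad(1-u^2)G_0'(u)-uG_0(u)=2u^2-\tfrac34.$$

With $u=-\cos y$ and $0<y<\pi$, we have $G_0=(y+2\sin2y)/(4\sin y)$. This expression is even and analytic at $y=0$, so $G_0$ extends smoothly across $u=-1$. It is also nonnegative. This is clear for $y\le\pi/2$ and for $y\ge2$, and in between $y+2\sin2y\ge2\pi-3y>0$.

Multiply $G_0$ by a smooth nonincreasing function that equals 1 for $u\le3/4$ and 0 for $u\ge7/8$. The product $G$ is smooth and nonnegative on $[-1,1]$. Since $2u^2>3/4$ for $u\ge3/4$,

$$(1-u^2)G'(u)-uG(u)\le2u^2-\tfrac34.$$

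For $d\ge1$, put $\rho(x)=(d^2+\|x\|^2)^{1/2}$ and $h_j(x)=G(x_j/\rho(x))/\rho(x)$. Then

$$\sum_j\partial_jh_j\le\rho^{-2}\sum_j\Big(\frac{2x_j^2}{\rho^2}-\frac34\Big)\le-\frac1{4\rho^2}. \tag{19}$$

The function $h_j$ is smooth and homogeneous of degree $-1$ in $(x,d)\neq0$. Hence $0\le h_j\le C/\rho$ and $\|\nabla\partial_jh_j\|\le C/\rho^3$, with $C$ free of $d$. We also have $\rho(\theta)\le(1+\|\xi\|)\,\rho(\theta+\xi)$ for all $\xi$.

Keep the lower endpoints, and raise the upper endpoints to $X_j+z+\kappa h_j(X)$, where $0<\kappa\le1$. With $Z_j=X_j-\theta_j$, the $j$th loss $L_\gamma$ changes by

$$\kappa h_j(X)\,\big(\gamma-\mathbf 1\{Z_j<-z\}\big)+\big(\kappa h_j(X)+z+Z_j\big)_+\mathbf 1\{Z_j<-z\}. \tag{20}$$

Let $K(u)=\min\{\gamma\Phi(-u),(1-\gamma)\Phi(u)\}$. Then $K'(u)=-(\gamma-\mathbf 1\{u<-z\})\phi(u)$ and $\int K=\phi(z)$. Write $X_{-j}$ for the coordinates other than the $j$th. By integration by parts and the preceding bounds, the first term in (20) has expectation

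$$\kappa\int K(u)\,E\,\partial_jh_j(\theta_j+u,X_{-j})\,\mathrm du\le\kappa\phi(z)\,\partial_jh_j(\theta)+C\kappa\,\rho(\theta)^{-3}.$$

The second term vanishes unless $-z-C\le Z_j<-z$, and there $h_j(X)\le C(1+\|Z_{-j}\|)/\rho(\theta)$. Integrating first over $Z_j$ shows that its expectation is at most $C\kappa^2\rho(\theta)^{-2}$. By (19), the total risk changes by at most

$$\frac{\kappa}{\rho(\theta)^2}\Big(-\frac{\phi(z)}4+\frac Cd+C\kappa\Big).$$

For large $d$ and small $\kappa$ this is negative at every $\theta$. The new intervals are central because they contain the classical ones.

Suppose now that $p\le2$. We include the standard argument for completeness. Put $\langle\theta\rangle=(1+\|\theta\|^2)^{1/2}$, $N=\exp(\varepsilon^{-2})$, and

$$w(\theta)=\langle\theta\rangle^{-\varepsilon}e^{-\langle\theta\rangle/N},\qquad\eta(\theta)=\varepsilon/\langle\theta\rangle+1/N.$$

As $\varepsilon\to0$, we have $w\to1$ pointwise, $\sup\eta\to0$, and $\int w\eta^2\le C(\varepsilon+N^{-\varepsilon})\to0$. Moreover, $\|\nabla\log w\|\le\eta$ and $\eta(x+\xi)\le(1+\|\xi\|)\eta(x)$. For small $\varepsilon$ it follows that

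$$|w(x+\xi)/w(x)-1|\le\eta(x)\,(1+\|\xi\|)^2e^{\|\xi\|}.$$

Consider a family whose total risk is nowhere larger than the classical one, and let $U_j$ be one of its upper endpoints. Put $\Delta(x,y)=\mathbf 1\{U_j(x)<x_j+y\}-\mathbf 1\{z<y\}$. By (4), the integral of its excess risk against $w$ equals

$$\iint\Delta(x,y)\,\big(\Phi(-y)-\gamma+O(\eta(x))\big)\,w(x)\,\mathrm dy\,\mathrm dx,$$

where the error term is uniform in $y$. Now $\Delta(x,y)(\Phi(-y)-\gamma)\ge0$. For small $\varepsilon$, the error exceeds $\frac12|\Phi(-y)-\gamma|$ only on a set of $y$ of length $O(\eta(x))$. The integral is therefore at least

$$\frac12\iint|\Delta(x,y)|\,|\Phi(-y)-\gamma|\,w(x)\,\mathrm dy\,\mathrm dx-C\int w\eta^2.$$

The same bound holds for the lower endpoints, after reflection. The sum over all endpoints is nonpositive, so Fatou's lemma gives $\Delta=0$ almost everywhere for each of them. Thus the family coincides almost everywhere with the classical one. ■

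## References

Berger, J. O. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. *Annals of Statistics*, **8**, 545–571.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, **22**, 22–42.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Annals of Mathematical Statistics*, **37**, 1087–1136.

Brown, L. D. and Fox, M. (1974). Admissibility of procedures in two-dimensional location parameter problems. *Annals of Statistics*, **2**, 248–266.

Casella, G., Hwang, J. T. G. and Robert, C. (1993). A paradox in decision-theoretic interval estimation. *Statistica Sinica*, **3**, 141–155.

DasGupta, A. (1986). Simultaneous estimation in the multiparameter gamma distribution under weighted quadratic losses. *Annals of Statistics*, **14**, 206–219.

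Dunsmore, I. R. (1968). A Bayesian approach to calibration. *Journal of the Royal Statistical Society, Ser. B*, **30**, 396–405.

Ehm, W., Gneiting, T., Jordan, A. and Krüger, F. (2016). Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Ser. B*, **78**, 505–562.

Gneiting, T. and Raftery, A. E. (2004). Strictly proper scoring rules, prediction, and estimation. Technical Report no. 463, Department of Statistics, University of Washington. Revised version in *Journal of the American Statistical Association*, **102** (2007), 359–378.

Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. *Annals of Statistics*, **10**, 1017–1020.

James, W. and Stein, C. (1961). Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Vol. I, pp. 361–379. University of California Press, Berkeley.

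Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. *Annals of Mathematical Statistics*, **38**, 1868–1875.

Kabaila, P. (2013). Note on a paradox in decision-theoretic interval estimation. *Statistics and Probability Letters*, **83**, 123–126. arXiv:1205.5074.

Kabaila, P., Giri, K. and Leeb, H. (2010). Admissibility of the usual confidence interval in linear regression. *Electronic Journal of Statistics*, **4**, 300–312. arXiv:1001.2939.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Annals of Mathematical Statistics*, **36**, 747–770.

Leeb, H. and Kabaila, P. (2017). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: The unknown variance case. *Journal of the Royal Statistical Society, Ser. B*, **79**, 801–813. arXiv:1809.07541.

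Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer, New York.

Lehmann, E. L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. *Annals of Mathematical Statistics*, **19**, 495–516.

Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. *Annals of Mathematical Statistics*, **34**, 574–586.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. I, pp. 197–206. University of California Press, Berkeley.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, **9**, 1135–1151.

Winkler, R. L. (1972). A decision-theoretic approach to interval estimation. *Journal of the American Statistical Association*, **67**, 187–191.

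Yu, C. and Hoff, P. D. (2018). Adaptive multigroup confidence intervals with constant coverage. *Biometrika*, **105**, 319–335. arXiv:1612.08287.
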